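# Predicting Unseen Interventions from a Few Single-Variable Interventions: Guarantees & Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

A perturbation screen targets some of the variables of a system, in the hope of predicting what would happen if the others were targeted. Chevalley, Schwab and Mehrjou showed that random single-variable interventions reveal an approximate causal order. We show when they also reveal the joint interventional distributions of the variables that were never targeted. Consider a nonparametric causal model on $d$ variables, with an arbitrary unknown DAG and bounded overlap, in which any $t$ parents of a variable carry at most $\phi(t)$ nats about it. Under interventional faithfulness, the minimax average squared total variation error after $k$ interventions is of order $\min\{1,\phi(d/k)\}$. Latent confounders $U$ add only a term of order $I(U;X)/d$. For unconfounded models with bounded $\phi$, no faithfulness assumption is needed: consistent prediction is possible if and only if $\phi(d/k)\to0$. Even with no bound on $\phi$, targeting a fixed fraction of the variables confines the exact outcome of most other interventions to a list of constant size. We also prove finite-sample guarantees. In well-conditioned linear Gaussian models with total effects of size $O(d^{-1/2})$, a polynomial-time algorithm predicts all $d$ mean responses, to any fixed average accuracy, from a constant number of targets and $O(d\log d)$ samples.

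## 1 Introduction

Causal models are learned in order to predict experiments that have not been run. In single-cell biology, the benchmark task is to predict the response to perturbing a gene that was held out of the screen (Roohani et al., 2024). Elaborate models often fail to beat simple baselines on it (Ahlmann-Eltze et al., 2025). Classical theory is also discouraging. Identifying a DAG on $d$ variables can take $d-1$ single-variable interventions (Eberhardt et al., 2006), and observational data admit no uniformly consistent estimator of causal effects (Robins et al., 2003).

Chevalley et al. (2025a) found that a random subset of interventions already yields a causal order with few backward edges. A correct order determines every interventional distribution of an unconfounded model, so one may hope that an almost correct order almost does. There are two obstacles. A single backward edge can invalidate many adjustment sets, by admitting descendants into them. Moreover, an order can reproduce every observed experiment exactly and still mispredict the unseen ones (Proposition 1).

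We overcome both obstacles and determine how many targets are needed. The answer is governed by one function: the largest amount of information $\phi(t)$ that $t$ parents carry about their child.

* **Approximate orders predict interventions** (Theorem 1). Summed over all $d$ targets, the squared prediction error of an order is bounded by the information on its backward edges plus that of the confounders. The bound has no factor depending on dimension, depth or degree.
* **The minimax rate is $\phi(d/k)$** (Theorems 2 and 3). Under interventional faithfulness, $k$ random targets attain this rate, and no adaptive design improves on it by more than a constant.
* **Faithfulness does not change the threshold** (Theorem 4 and Corollary 1).
* **Arbitrary networks admit short lists** (Theorem 5), however strong their edges are.
* **Finitely many samples suffice**, again without faithfulness (Theorems 6 and 7).

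For instance, if each variable has $D$ parents of comparable influence, then on the order of $d/D$ targets are necessary and sufficient. Dense networks of weak effects are the hardest case for exact graph recovery, yet they need the fewest targets for prediction.

## 2 Related work

**Causal ordering.** Ordering variables by marginal changes goes back to Tian & Pearl (2001). Chevalley et al. (2025a) introduced $\epsilon$-interventional faithfulness and studied the number of backward edges under random targets. Chevalley et al. (2025b) added deviation bounds for random graphs. Lemma 1 builds on their observation that one intervention helps to order many edges. Neither work bounds the error of predicted distributions. It is known that an exactly correct order gives valid adjustment sets (Bühlmann et al., 2014), and Vashishtha et al. (2023) report that effect error correlates with the number of backward edges. Our weighting of edges by information is related to the causal strength of Janzing et al. (2013). Choo et al. (2024) bound the error of approximate adjustment when a valid adjustment set is given, whereas our sets may contain descendants.

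**Number of interventions.** Most results concern exact recovery under faithfulness (Hauser & Bühlmann, 2012). In that setting, Katz et al. (2019) show that dense random DAGs need few interventions, and Maathuis et al. (2009) list the effects compatible with an equivalence class. The finite-sample form of faithfulness is very restrictive in dense graphs (Uhler et al., 2013). Mazaheri et al. (2026) weaken faithfulness, but intervene on every variable and on sets of variables. Our bounds hold for every graph and can use $o(d)$ targets.

**Generalization across interventions.** Bravo-Hermsdorff et al. (2023) predict new regimes from a postulated factorization. Parulekar et al. (2022) give PAC bounds for invariant representations, and Janzing et al. (2023) give VC bounds for predicting unobserved statistics. We know of no earlier rate for nonparametric prediction of unseen targets in an unknown graph. Our proofs borrow leave-one-out analysis (Haussler et al., 1994), sample compression (Littlestone & Warmuth, 1986), progressive mixtures (Yang & Barron, 1999) and recursive elimination of variables (Mokhtarian et al., 2021).

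## 3 Orders and predictions: definitions

**Model.** Let $\mathcal G$ be a DAG on $V=\{1,\dots,d\}$, with $d\ge2$. Each $X_j$ takes values in a standard Borel space with a $\sigma$-finite reference measure. A latent variable $U$, which has no observed parents, may affect all of them:
$$p(x\mid u)=\prod_j p_j(x_j\mid x_{\mathrm{Pa}_j},u),\qquad p_j>0.$$
Here $\mathrm{Pa}_j$ is the smallest set on which $p_j$ depends, which is unique by positivity. The law of $X$ is $P$. The model is *unconfounded* if $U$ is constant. Logarithms are natural unless a base is shown, and $I(\cdot\,;\cdot)$ is mutual information.

**Interventions.** Each variable has a known intervention density $q_j>0$. For $S\subseteq V$, let $P^S$ be the law of $X$ after $p_j$ is replaced by $q_j$ for all $j\in S$, and write $P^j=P^{\{j\}}$. The *overlap* of $S$ is the observational expectation
$$\Gamma_S=\mathbb E\Big[\prod_{j\in S}(q_j/p_j)^2\Big].$$
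The model has overlap $\Gamma$ if $\Gamma_{\{j\}}\le\Gamma$ for all $j$.

**Targets and risk.** Our learners draw targets $t_1,\dots,t_k$ independently and uniformly from $V$, and $\mathcal I$ denotes the set drawn. Until Section 9, the learner is given $P$ and $P^t$ for $t\in\mathcal I$. It outputs $\hat P^1,\dots,\hat P^d$ and has risk
$$\mathcal R=\frac1d\sum_{j\in V}\mathbb E\,\mathrm{TV}(P^j,\hat P^j)^2 .$$
The distance is between joint laws, so it controls every bounded readout of the system. We abbreviate
$$\mu=d/k,\qquad \lambda=\mu\log_2(k+2).$$

**Prediction from an order.** For a permutation $\pi$, let $\mathrm{pre}(j)=\{i:\pi(i)<\pi(j)\}$. The complete DAG of $\pi$ predicts the law $P^S_\pi$ with density
$$p(x)\prod_{j\in S}\frac{q_j(x_j)}{p(x_j\mid x_{\mathrm{pre}(j)})}.$$
This is a probability density by the chain rule, and it can be computed from $P$, $\pi$ and the $q_j$.

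**Backward information.** Let $M_j=\mathrm{Pa}_j\setminus\mathrm{pre}(j)$ be the misplaced parents of $j$. The top order divergence used by Chevalley et al. (2025a) and its weighted counterpart are
$$D_{top}(\pi)=\sum_j|M_j|,\qquad \Delta(\pi)=\sum_j I\big(X_j;X_{M_j}\mid X_{\mathrm{Pa}_j\setminus M_j},U\big).$$

## 4 $\phi$-Diffuse models

An isolated strong edge cannot be oriented by experiments elsewhere in the system. Any guarantee must therefore account for how much influence a few variables can have.

**Definition 1.** Let $\phi:[0,\infty)\to[0,\infty)$ be concave and nondecreasing, with $\phi(0)=0$. A model is *$\phi$-diffuse* if
$$I\big(X_j;X_M\mid X_{\mathrm{Pa}_j\setminus M},U\big)\le\phi(|M|)\qquad\text{for all } j\in V \text{ and } M\subseteq \mathrm{Pa}_j .$$

Every model in which these quantities are finite is $\phi$-diffuse for some $\phi$. The definition bounds effects from above, whereas strong faithfulness bounds them from below. By Jensen's inequality, any random order satisfies
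$$\mathbb E\,\Delta(\pi)/d\le\phi\big(\mathbb E\,D_{top}(\pi)/d\big).\tag{1}$$

**Example.** Let $X_j=g_j(\sum_i\beta_{ij}X_i,U)+N_j$ with standard Gaussian noise, where $|g_j|\le b$ and $g_j$ is 1-Lipschitz in its first argument. Suppose that $\beta_{ij}^2\le1/D$ and $\mathbb E\,\mathrm{Cov}(X\mid U)\preceq\kappa\,\mathrm{Id}$. The information in Definition 1 is at most $\frac12\mathbb E\,\mathrm{Var}(g_j\mid X_{\mathrm{Pa}_j\setminus M},U)$. So we may take $\phi(t)=\frac12\min\{b^2,\kappa t/D\}$. Interventions $q_j=\mathcal N(m_j,1)$ with $|m_j|\le b$ have overlap $e^{4b^2}$.

## 5 From causal orders to interventional distributions

Our first result holds for any order, however it was obtained.

**Theorem 1.** *For every model and every order $\pi$, there are numbers $e_j\ge0$ such that*
$$\sum_je_j^2\le12\Delta(\pi)+6I(U;X)\qquad\text{and}\qquad \mathrm{TV}(P^S,P^S_\pi)\le\sqrt{\Gamma_S}\sum_{j\in S}e_j\quad\text{for all }S\subseteq V.$$
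*In particular, under overlap $\Gamma$,*
$$\sum_j\mathrm{TV}(P^j,P_\pi^j)^2\le\Gamma\big(12\Delta(\pi)+6I(U;X)\big).$$

The key point is that the total cost of wrongly conditioning on descendants equals the total cost of omitting parents. Mistakes in the order therefore do not amplify along the graph. The theorem also covers combinations. For a uniformly random pair of targets, the mean squared error is at most $4\max_{|S|=2}\Gamma_S\cdot\sum_je_j^2/d$.

**Latent confounders.** The term $I(U;X)$ is paid once for the whole system. A hidden cell type with $r$ values may alter every mechanism arbitrarily, and it adds at most $6\Gamma\log(r)/d$ to the risk bound.

## 6 Sorting by responses

Let $H$ be a DAG on $V$ in which we see only the out-neighbours of the targets. For $J\subseteq V$, let $A_J(v)$ be the set of vertices $u\neq v$ that have a directed $H$-path to $v$ on which every vertex other than $v$ lies in $J$. Put $s_J(v)=|A_J(v)|$. The rule **COUNTSORT** orders the variables by increasing $s_{\mathcal I}$, with ties broken arbitrarily.

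**Lemma 1.** *For every fixed $H$ and every $j$, the expected number of $H$-parents of $j$ that COUNTSORT places after $j$ is at most $\lambda$. If $H$ is transitive, it is at most $\mu$.*

Fix a statistical distance and a threshold $\epsilon$. Say that $j\ne i$ *responds* to $i$ if the marginals of $X_j$ under $P$ and $P^i$ are more than $\epsilon$ apart. Following Chevalley et al. (2025a), the model is *$\epsilon$-interventionally faithful* if the variables responding to each $i$ are exactly its descendants.

**Theorem 2.** *Let the model be $\phi$-diffuse and $\epsilon$-interventionally faithful, with overlap $\Gamma$. Apply COUNTSORT to the response graph and predict $P^j_\pi$. Then*
$$\mathcal R\le12\,\Gamma\phi(d/k)+6\,\Gamma I(U;X)/d .$$
*If only children are guaranteed to respond, the bound holds with $\phi(\lambda)$ in place of $\phi(d/k)$.*

*Remark.* We do not use the Intersort score, because its maximizers need not satisfy Lemma 4 of Chevalley et al. (2025a). With edges $1\to2\to3$, $4\to3$, $4\to5$ and targets $\{1,4\}$, the order $(4,5,1,3,2)$ maximizes that score and reverses $2\to3$.

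The rate cannot be improved, even by choosing the targets adaptively.

**Theorem 3.** *Let $1\le k\le d/4$, and let $\phi$ be as in Definition 1. Consider any randomized learner that is given $P$ and the laws $P^t$ of $k$ adaptively chosen targets. There is an unconfounded, $\phi$-diffuse linear Gaussian model, with $q_j=\mathcal N(1,1)$ and overlap $5$, on which*
$$\mathcal R\ge\min\{1,\phi(d/k)\}/2304 .$$
*The model is $\epsilon$-interventionally faithful in Wasserstein distance for all sufficiently small $\epsilon$.*

The way COUNTSORT places the unseen variables matters, since agreement with the data is not enough.

**Proposition 1.** *Let $d$ be a power of two and $\phi(t)=t/(8d)$. There is an unconfounded $\phi$-diffuse model with overlap $5$ that has the following property. For every set of at most $d/2160$ targets, some order reproduces $P^t$ exactly for every target $t$, and has average squared error at least $1/576$.*

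An unpenalized maximum likelihood fit can thus fail with linearly many targets, on a model where COUNTSORT has risk $O(1/k)$.

## 7 Removing interventional faithfulness

Paths can cancel, so that even children do not respond. In an unconfounded model, however, $q_t\,dP/dP^t=p_t$. Each experiment therefore reveals the parents of its target.

One option is to run COUNTSORT on the reversed graph and reverse the result. This loses a factor $\log k$, which would move the threshold for consistency. The following algorithm, **COVERSORT**, avoids that factor. It takes a parameter $L$. Call $i$ *light* for a set $W\subseteq V$ if $|\mathrm{Pa}_i\setminus W|\le L$.

### 7.1 Step 1: selecting anchors

Start with $W=\emptyset$, and scan the targets in a topological order of the known subgraph $\mathcal G[\mathcal I]$. If the current target $a$ is not light for $W$, make it an *anchor* and add $\mathrm{Pa}_a$ to $W$. Let $R$ be the set of anchors.

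### 7.2 Step 2: a canonical order

For $R,J\subseteq V$, define the order $\mathrm{Ord}(R,J)$ as follows. Start again with $W=\emptyset$. An unused $a\in R$ is *eligible* if all members of $J\cap\mathrm{Pa}_a$ are light for $W$.

1. Take the eligible $a$ of smallest index, or the smallest unused $a\in R$ if none is eligible.
2. Append $\mathrm{Pa}_a\setminus W$ to the order, sorted by index, and add these vertices to $W$.
3. Repeat until $R$ is used up, then append $V\setminus W$, sorted by index.

COVERSORT returns $\mathrm{Ord}(R,\mathcal I)$. The purpose of Step 2 is to make the output a function of two small *unordered* sets of targets.

**Lemma 2.** *Let $x\ge4$ and $L=xd/k$. For every DAG, the expected fraction of variables with more than $L$ misplaced parents under COVERSORT is at most $5\log(ex)/x$.*

**Theorem 4.** *Let the model be unconfounded and $\phi$-diffuse, with overlap $\Gamma$. Reversed COUNTSORT has $\mathcal R\le12\Gamma\phi(\lambda)$. For every $x\ge4$, COVERSORT with $L=xd/k$ has*
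$$\mathcal R\le12\,\Gamma\Big(\phi(xd/k)+5\,\phi(d)\,\frac{\log(ex)}x\Big).$$

**Corollary 1.** *Fix $\Gamma\ge5$, let the profiles $\phi_d$ be uniformly bounded, and let $1\le k_d\le d/4$. The minimax risk over unconfounded $\phi_d$-diffuse models with overlap $\Gamma$, using $k_d$ targets, tends to zero if and only if $\phi_d(d/k_d)\to0$.*

For variables with a fixed finite alphabet, the profiles can always be taken to be bounded.

## 8 Removing diffuseness

With strong edges, Theorem 3 rules out a single accurate prediction, but a short list is still possible. Before any experiment, $P^j$ has up to $2^{d-1}$ candidates, one for each possible parent set.

**Theorem 5.** *Let $h=\mu(1+\log(1+\mu))$ and $0<\delta<1$. There is a learner that uses $2k$ random targets and outputs, for each $j$, a list of at most $e^{h/\delta}$ distributions, with the following guarantee. In every unconfounded model, the expected fraction of variables $j$ whose list does not contain $P^j$ is at most $\delta$. Conversely, for $\delta\le1/5$ and large $\mu$, any learner with $2k$ targets needs lists of size $2^{\Omega(\mu)}$.*

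The theorem assumes no faithfulness, sparsity, diffuseness or overlap bound. When a fixed fraction of the variables is targeted, the list size is independent of $d$. The proof shows that, given $P$ and $k$ experiments, the whole graph can be described with $1+\log(1+\mu)$ nats per variable.

## 9 Predicting from i.i.d. samples

We now replace exact interventional laws by $m$ samples per target. Neither result below assumes any form of faithfulness.

**Linear models.** Let $X=BX+\Lambda U+N$, where $B$ is supported on $\mathcal G$, and where $U\sim\mathcal N(0,\mathrm{Id}_r)$ and $N\sim\mathcal N(0,\Omega)$ are independent, with $\Omega$ diagonal. Put $T=(\mathrm{Id}-B)^{-1}$, $\Sigma=\mathrm{Cov}(X)$ and $\Sigma_0=T\Omega T^\top$. With $q_i=\mathcal N(1,1)$, the mean of $P^i$ is column $i$ of $T$. We measure errors in units of the natural variation of $X$, by $\|A\|_\Sigma=\|\Sigma^{-1/2}A\|_F$.

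The algorithm takes a conditioning bound $\kappa$ and runs in polynomial time.

1. Declare that $j\neq t$ responds to the target $t$ if the sample mean of $X_j$ under $P^t$ exceeds $\tau$ in absolute value, where $\tau^2=10\kappa^3\log(2d^2m)/m$.
2. Apply COUNTSORT to obtain $\pi$.
3. Form the second-moment matrix of $n$ observational samples and take its Cholesky factor in the order $\pi$. Rescale the columns to have unit diagonal, and output the result $\hat T$.

**Theorem 6.** *Suppose that $\kappa^{-1}\mathrm{Id}\preceq\Sigma_0\preceq\kappa\,\mathrm{Id}$ and $\Sigma_{jj}\le\kappa$ for all $j$. Suppose also that $\sum_{i\in M}T_{ji}^2\le\phi(|M|)$ for all $j$ and $M\subseteq V\setminus\{j\}$, with $\phi$ concave and nondecreasing and $\phi(0)=0$. For $n\ge2d$ and an absolute constant $C$,*
$$\frac1d\,\mathbb E\|\hat T-T\|_\Sigma^2\le C\kappa^8\Big(\phi(\lambda)+\frac{d\log(dm)}m+\frac dn+\frac{I(U;X)}d\Big).$$
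*For $r\ge1$ confounders, $I(U;X)\le\frac r2\log(1+\kappa^2d/r)$.*

Suppose that $T_{ji}^2=O(1/d)$ for $i\ne j$, with $\kappa$ and $r$ bounded. An intervention can then still move the rest of the system by a vector of constant length. For large $d$, average error $\alpha$ is reached with $O(\alpha^{-1}\log\alpha^{-1})$ targets and $O_\alpha(d\log d)$ samples in total.

**Binary models with arbitrary mechanisms.** For a function $f$ on $\{0,1\}^d$, let $\mathrm{Inf}_i(f)=\mathbb E\,\mathrm{Var}(f(X)\mid X_{V\setminus\{i\}})$. The role of the condition number is played by the Poincaré inequality
$$\mathbb E\,\mathrm{Var}(f(X)\mid X_{K})\le\kappa\sum_{i\notin K}\mathrm{Inf}_i(f)\qquad\text{for all } f \text{ and } K\subseteq V.\tag{2}$$

**Theorem 7.** *Consider an unconfounded model on $\{0,1\}^d$ with $\gamma\le p_j\le1-\gamma$, uniform $q_j$, and $\mathrm{Inf}_i(p_j)\le\eta$ for $i\ne j$. Suppose that $P$ is known and satisfies (2). Some learner with $m$ samples from each of $k$ random targets has*
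$$\mathcal R\le C_\gamma\,\kappa\Big(\eta\lambda+\frac{d(d+\log m)}m\Big),$$
*where $C_\gamma$ depends only on $\gamma$.*

## 10 Discussion and conclusion

Random interventions on $k$ variables resolve the causal order up to about $d/k$ parents per variable. We have shown that, in the minimax sense, the influence of those few parents is what limits the prediction of unseen interventions.

The results have limits. They are theoretical, they assume acyclicity, and they control an average over targets, so a few individual predictions can be poor. The learners of Theorems 5 and 7 are not computationally efficient. Two quantitative gaps remain. Without faithfulness we have the exact threshold for consistency, but we do not know whether the risk is always $O(\Gamma\phi(d/k))$. For fixed $\delta\le1/5$, the exponents in Theorem 5 differ by a factor $\log\mu$.

## Appendix A: Proofs

### Proof of Theorem 1

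For $a,b>0$, put
$$\mathrm{rel}(a,b)=\frac{|a-b|}{\max(a,b)}=1-e^{-|\log(a/b)|}.$$
The map $z\mapsto1-e^{-z}$ is increasing and subadditive on $[0,\infty)$. Hence $\mathrm{rel}$ is a metric, and $\mathrm{rel}(\prod a_j,\prod b_j)\le\sum\mathrm{rel}(a_j,b_j)$.

We also have $\mathrm{rel}(1,y)^2\le2(y-1-\log y)$. Indeed, the right side is at least $(1-y)^2$ for $y\le1$, and at least $(\log y)^2$ for $y\ge1$.

Let $f$ be the true conditional density of $X_j$ given some variables $Z$, and let $g$ be any positive conditional density given $Z$. Then $\mathbb E[g/f]=1$, so
$$\mathbb E\,\mathrm{rel}(f,g)^2\le2\,\mathbb E\log(f/g).\tag{3}$$

Define
$$a_j=p(x_j\mid x_{\mathrm{Pa}_j\setminus M_j},u),\qquad b_j=p(x_j\mid x_{\mathrm{pre}(j)},u),\qquad c_j=p(x_j\mid x_{\mathrm{pre}(j)}).$$
The set $\mathrm{Pa}_j\setminus M_j$ lies in both $\mathrm{Pa}_j$ and $\mathrm{pre}(j)$. So (3) applies to the pairs $(p_j,a_j)$, $(b_j,a_j)$ and $(b_j,c_j)$. The chain rule gives $\prod b_j=p(x\mid u)=\prod p_j$ and $\prod c_j=p(x)$. Therefore
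$$\sum_j\mathbb E\log\frac{b_j}{a_j}=\sum_j\mathbb E\log\frac{p_j}{a_j}=\Delta(\pi),\qquad \sum_j\mathbb E\log\frac{b_j}{c_j}=I(U;X).$$
Each summand is an expected Kullback–Leibler divergence, so these sums are well defined.

Let $e_j^2=\mathbb E\,\mathrm{rel}(p_j,c_j)^2$. The triangle inequality along $p_j,a_j,b_j,c_j$ and (3) give
$$\sum_je_j^2\le3\big(2\Delta(\pi)+2\Delta(\pi)+2I(U;X)\big).$$

Finally, $w=\prod_{j\in S}q_j/p_j$ and $\hat w=\prod_{j\in S}q_j/c_j$ are probability densities with respect to the law of $(X,U)$. Their $X$-marginals are $P^S$ and $P^S_\pi$. By Cauchy–Schwarz,
$$\mathrm{TV}(P^S,P^S_\pi)\le\mathbb E(w-\hat w)_+\le\mathbb E[w\,\mathrm{rel}(w,\hat w)]\le\sum_{j\in S}\mathbb E[w\,\mathrm{rel}(p_j,c_j)]\le\sqrt{\Gamma_S}\sum_{j\in S}e_j.\qquad\blacksquare$$

### Proof of Lemma 1

Fix $j$. Call an $H$-parent $i$ of $j$ *bad for $J$* if $s_J(i)\ge s_J(j)$. Every misplaced parent is bad for $\mathcal I$. A parent $i\in J$ is never bad for $J$, since $A_J(j)\supseteq A_J(i)\cup\{i\}$. Call $i\in J$ *pivotal* if it is bad for $J\setminus\{i\}$.

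Draw one more uniform target $t_{k+1}$, and put $J=\mathcal I\cup\{t_{k+1}\}$. The expected number of bad parents is $d\Pr(t_{k+1}\text{ is bad for }\mathcal I)$. On this event, $t_{k+1}$ occurs once among the $k+1$ draws and is pivotal in $J$. By exchangeability, the probability is at most $N/(k+1)$, where $N$ bounds the number of pivotal vertices. It remains to show that $N\le\log_2(k+2)$, and that $N\le1$ for transitive $H$.

Let $i_1,\dots,i_N$ be the pivotal vertices, in a topological order of $H$. Put
$$W_a=\bigcup_{b\le a}\big(A_J(i_b)\cup\{i_b\}\big),\qquad w_a=|W_a|,\qquad w_0=0.$$
A vertex of $W_{a-1}$ reaches some $i_b$ with $b<a$ within $J$, and this path avoids $i_a$ by the topological order. A vertex of $W_N\setminus W_a$ reaches some $i_b$ within $J$, and this path avoids $i_a$ because the vertex is not in $W_a$. Each $i_b$ is a parent of $j$. Using pivotality of $i_a$ in the middle step, we get
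$$w_{a-1}+w_N-w_a\le s_{J\setminus\{i_a\}}(j)\le s_{J\setminus\{i_a\}}(i_a)\le w_a-1.$$
Equivalently, $w_N-w_{a-1}\ge2(w_N-w_a)+1$. Iterating from $a=N$ down to $a=1$ gives $2^N-1\le w_N\le k+1$.

If $H$ is transitive and $N\ge2$, then $A_{J\setminus\{i_1\}}(j)$ contains both $A_J(i_1)$ and the further vertex $i_2$. This contradicts the pivotality of $i_1$. ∎

### Proof of Theorem 2

An intervention leaves the marginals of non-descendants unchanged. So the response graph $H$ is a DAG, and under either hypothesis it contains $\mathcal G$. Under $\epsilon$-interventional faithfulness it is transitive. Lemma 1 gives $\mathbb E D_{top}/d\le\mu$ in that case, and $\mathbb E D_{top}/d\le\lambda$ otherwise. Now apply (1) and Theorem 1. ∎

### Proof of Theorem 3

We may assume that $\phi\not\equiv0$. Let $s$ be the largest power of two with $s\le d/(4k)$, and put $\rho^2=\min\{1/16,\phi(s)\}$. Since $s>\mu/8$, concavity gives $\rho^2\ge\min\{1,\phi(\mu)\}/16$. Let $O$ be the symmetric orthogonal Sylvester–Hadamard matrix of order $s$, whose entries are $\pm s^{-1/2}$.

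*The models.* A block consists of two sets $A$ and $A'$ of size $s$. In the forward orientation,
$$X_A\sim\mathcal N(0,\mathrm{Id}),\qquad X_{A'}=\rho\,OX_A+\sqrt{1-\rho^2}\,N,\qquad N\sim\mathcal N(0,\mathrm{Id}).$$
The backward orientation exchanges $A$ and $A'$, and has the same observational law. Take $\lfloor d/(2s)\rfloor\ge2k$ independent blocks, which cover at least $d/2$ variables, and orient them by independent fair coins. The other variables are isolated standard Gaussians.

*The hypotheses.* Any $t\le s$ parents carry information
$$\frac12\log\Big(1+\frac{t\rho^2}{s(1-\rho^2)}\Big)\le\frac{t\rho^2}s\le\phi(t).$$
Every descendant of a target is a child, and its mean moves by $\pm\rho/\sqrt s$. This gives interventional faithfulness.

A source has overlap $e$. For a child, the overlap is $\int f^2/g$, where $f$ is the density of $\mathcal N((1,0),\mathrm{Id})$ and $g$ is the standard bivariate Gaussian density with correlation $\rho$. Diagonalizing the covariance of $g$ gives
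$$\int\frac{f^2}g=\frac{1-\rho^2}{\sqrt{1-4\rho^2}}\exp\Big(\frac1{1-4\rho^2}\Big)<5 .$$

*The error.* For $j\in A$, the statistic $(OX_{A'})_j$ under $P^j$ is $\mathcal N(\rho,1)$ in the forward orientation and $\mathcal N(0,1)$ in the backward one. The two candidates for $P^j$ are thus at least $\rho/3$ apart in total variation. The same holds for $j\in A'$.

An experiment depends on the orientation of its own block only. Given all that the learner has seen, the orientations of the untouched blocks are still uniform. These blocks contain at least $d/4$ variables. By the triangle inequality, each of them has conditional expected squared error at least $(\rho/6)^2$. The risk averaged over orientations is therefore at least $\rho^2/144$, and so is the risk for some fixed orientation. ∎

### Proof of Proposition 1

Take one forward block with $s=d/2$ and $\rho=1/4$. Order the variables as
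$$A\cap\mathcal I,\qquad A'\setminus\mathcal I,\qquad A\setminus\mathcal I,\qquad A'\cap\mathcal I.$$
Each target follows all of its parents and none of its descendants, so its intervention is reproduced exactly.

In the *backward* model, this order misplaces at most $|\mathcal I|s$ edges, so it has $\Delta\le|\mathcal I|\rho^2$. By Theorem 1, its predictions are within root mean square distance $\rho\sqrt{60|\mathcal I|/d}\le\rho/6$ of the backward model. The two models are at least $\rho/3$ apart at every $j$. So the root mean square error in the forward model is at least $\rho/6=1/24$. ∎

### Proof of Lemma 2

If $x>k$, then $L>d$ and there is nothing to prove. Assume $x\le k$. Each anchor adds more than $L$ vertices to $W$, so $|R|\le d/L=k/x$. Note that a light vertex stays light as $W$ grows.

*No target has more than $L$ misplaced parents.* In Step 1, each target is light once it has been scanned. So when an anchor $a$ is scanned, all members of $\mathcal I\cap\mathrm{Pa}_a$ are light for the union of the parent sets of the earlier anchors. It follows that, at every stage of $\mathrm{Ord}(R,\mathcal I)$, the unused anchor that was scanned first is eligible.

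Hence every chosen anchor is eligible, and a target appended with it is light for the set placed before that step. A target in the final part of the order is light for $\bigcup_{a\in R}\mathrm{Pa}_a$, by Step 1. This proves the claim.

*Compression.* For each anchor $a$ with $\mathcal I\cap\mathrm{Pa}_a\ne\emptyset$, choose a *witness*: a member of this set that becomes light last during $\mathrm{Ord}(R,\mathcal I)$. Let $J\subseteq\mathcal I$ be the set of witnesses, so $|J|\le k/x$. At every stage of that run, $a$ is eligible exactly when its witness is light. Eligibility is therefore the same for $J$ as for $\mathcal I$. By induction on the stages, $\mathrm{Ord}(R,J)=\mathrm{Ord}(R,\mathcal I)$.

*Counting.* Fix $\alpha,\beta\subseteq\{1,\dots,k\}$, each of size at most $k/x$. The order $\mathrm{Ord}(\{t_a\}_{a\in\alpha},\{t_a\}_{a\in\beta})$ is independent of the other draws, of which there are at least $k/2$. Call a variable *exceptional* if it has more than $L$ misplaced parents. If more than a fraction $u$ of the variables are exceptional for this order, the other draws avoid them all with probability at most $e^{-uk/2}$.

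There are at most $(ex)^{2k/x}$ pairs $(\alpha,\beta)$. The exceptional fraction $z$ of the output thus satisfies
$$\Pr(z>u)\le\min\{1,(ex)^{2k/x}e^{-uk/2}\}.$$
Integrating over $u$ gives $\mathbb Ez\le4\log(ex)/x+2/k\le5\log(ex)/x$. ∎

### Proof of Theorem 4 and Corollary 1

Lemma 1, applied to the reversal of $\mathcal G$, gives $\mathbb ED_{top}/d\le\lambda$. By (1), $\mathbb E\Delta/d\le\phi(\lambda)$. For COVERSORT, Lemma 2 gives $\mathbb E\Delta/d\le\phi(L)+5\phi(d)\log(ex)/x$. Theorem 1 then yields both bounds.

For the corollary, necessity follows from Theorem 3. For sufficiency, use $\phi(x\mu)\le x\phi(\mu)$, and let $x\to\infty$ slowly enough that $x\phi_d(d/k_d)\to0$. ∎

### Proof of Theorem 5

The encoding adapts the classical fact that an acyclic orientation of a known graph is determined by its out-degrees. Here the skeleton is unknown, and $P$ takes its place.

*Labels.* Eliminate the vertices of $\mathcal G$ by repeatedly deleting the sink of smallest index. This order does not depend on the targets. Let $\mathcal I$ be the set of the first $k$ targets. Let $c_v$ count the children of $v$ that are deleted after all of its children in $\mathcal I$, so that all children count if none is in $\mathcal I$. If $c_v\ge r$, then $r$ specified vertices were not drawn. Hence
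$$\mathbb Ec_v\le\sum_{r=1}^d(1-r/d)^k\le\mu .$$

*Decoding.* We recover $\mathcal G$ from $P$, the parent sets of $\mathcal I$, and the labels. The decoder deletes vertices one at a time and assigns a parent set to each. Let $S$ be the set that remains. Call $v\in S$ *ready* if both of the following hold:

* all children of $v$ in $\mathcal I$ have been deleted;
* since the last of them was deleted (or since the start, if there is none), exactly $c_v$ deleted vertices have been assigned $v$ as a parent.

The decoder deletes the smallest ready vertex $v$, or the smallest remaining vertex if none is ready. It assigns to $v$ the smallest set $A\subseteq S\setminus\{v\}$ with $p(x_v\mid x_{S\setminus\{v\}})=p(x_v\mid x_A)$ almost everywhere. This set is unique by positivity.

Suppose that the labels are the true ones and that the decoder has been correct so far. Then the ready vertices are exactly the sinks of $\mathcal G[S]$, so it deletes the correct $v$. The set $S$ is closed under taking parents, so $X_S$ has density $\prod_{j\in S}p_j$. As $v$ is a sink, $p(x_v\mid x_{S\setminus\{v\}})=p_v$, and $A=\mathrm{Pa}_v$. By induction the decoder outputs $\mathcal G$.

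*A prior.* Let $\nu_0$ be the law of the output when the labels are independent and geometric, with probability $(1+\mu)^{-1}(1+1/\mu)^{-c}$ for the value $c\ge0$. Then
$$\mathbb E[-\log\nu_0(\mathcal G)]\le d\log(1+\mu)+d\mu\log(1+1/\mu)\le kh .$$

*Lists.* Let $\nu_a$ be $\nu_0$ conditioned on the observed parent sets of $t_{k+1},\dots,t_{k+a}$. Let $\nu_a(j,A)$ be the probability under $\nu_a$ that $j$ has parent set $A$. By the chain rule,
$$\prod_{a=1}^k\nu_{a-1}(t_{k+a},\mathrm{Pa}_{t_{k+a}})\ge\nu_0(\mathcal G).$$
The target $t_{k+a}$ is uniform and independent of $\nu_{a-1}$. Put $\bar\nu=\frac1k\sum_{a=0}^{k-1}\nu_a$. Taking logarithms and expectations, and using the convexity of $-\log$, we obtain
$$\frac1d\sum_j\mathbb E[-\log\bar\nu(j,\mathrm{Pa}_j)]\le h .$$
For each $A$ with $\bar\nu(j,A)\ge e^{-h/\delta}$, put the law with density $p(x)q_j(x_j)/p(x_j\mid x_A)$ on the list of $j$. There are at most $e^{h/\delta}$ such sets, and $A=\mathrm{Pa}_j$ gives $P^j$. Markov's inequality bounds the expected fraction of misses by $\delta$.

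*The converse.* Let $b=\lfloor\mu/4\rfloor$, and take $\lfloor d/b\rfloor\ge4k$ independent Gaussian blocks of size $b$, with any remaining variables isolated. Each block has covariance $\mathrm{Id}+\mathbf 1\mathbf 1^\top$ and is generated by the complete DAG of a uniformly random order. After $2k$ experiments, at least $2d/5$ variables lie in untouched blocks.

For such a variable $j$, distinct predecessor sets $A$ within the block give distinct laws $P^j$. The set $A$ has probability
$$\frac1{b\binom{b-1}{|A|}}\le \frac{2^{-\min(|A|,\,b-1-|A|)}}b,$$
and $|A|$ is uniform on $\{0,\dots,b-1\}$. Split according to whether the minimum in the exponent is below $\log_2N$. A list of size $N$ then succeeds with probability at most $(2\log_2N+3)/b$. If $\delta\le1/5$, this must be at least $1/2$, so $N=2^{\Omega(\mu)}$. ∎

### Proof of Theorem 6

Put $K=T\Omega^{1/2}$, so that $KK^\top=\Sigma_0$. The entries $\Omega_{ii}$ are conditional variances under $\Sigma_0$, so they lie in $[\kappa^{-1},\kappa]$. Since $T_{ji}^2\Omega_{ii}\le\kappa$, we have $|T_{ji}|\le\kappa$. Index all matrices by the order $\pi$, and let $E$ be the part of $K$ strictly above the diagonal.

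*Step 1: the order.* Imagine that samples are generated for every $i\in V$ before the targets are drawn. Let $H$ be the resulting response graph, which is independent of the targets. Under intervention on $i$ with value $\tilde N_i$, coordinate $j$ equals $X_j+T_{ji}(\tilde N_i-X_i)$. This is Gaussian, with mean $T_{ji}$ and variance at most $5\kappa^3$. So the event $\mathcal E$ that all sample means are accurate to within $\tau$ has probability at least $1-1/m$.

On $\mathcal E$, the graph $H$ is a DAG, and $|T_{ji}|\le2\tau$ whenever $i\neq j$ and $i\to j$ is not in $H$. Lemma 1 and Jensen's inequality give
$$\mathbb E\big[\|E\|_F^2\,\mathbf 1_{\mathcal E}\big]\le\kappa d\big(\phi(\lambda)+4d\tau^2\big).\tag{4}$$

*Step 2: stability of the factor.* Let $K_0$ be the lower triangular Cholesky factor of $\Sigma_0$. Then $Q=K_0^{-1}K$ is orthogonal. Put $F=K_0^{-1}E$. The matrix $Q-F=K_0^{-1}(K-E)$ is lower triangular, with positive diagonal and determinant 1. By the AM–GM inequality, its trace is at least $d$.

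Moreover,
$$\mathrm{tr}(Q^\top F)=\mathrm{tr}(K^{-1}E)=\sum_{i\ne j}(K^{-1})_{ij}E_{ji}=0.$$
Indeed, a nonzero term would make $j$ a parent of $i$ and $i$ an ancestor of $j$. Hence
$$\|Q-F-\mathrm{Id}\|_F^2=2d+\|F\|_F^2-2\,\mathrm{tr}(Q-F)\le\|F\|_F^2 .$$
Since $\Sigma\succeq\Sigma_0$, it follows that
$$\|K-K_0\|_\Sigma\le\|Q-\mathrm{Id}\|_F\le2\|F\|_F\le2\sqrt\kappa\,\|E\|_F.\tag{5}$$

*Step 3: confounding.* Let $K_1$ be the Cholesky factor of $\Sigma$, and put $Y=K_1^{-1}K_0$. This matrix is lower triangular with positive diagonal, and $YY^\top\preceq\mathrm{Id}$. Therefore
$$\|K_0-K_1\|_\Sigma^2=\|Y-\mathrm{Id}\|_F^2\le2\sum_i(1-Y_{ii})\le-2\log\det Y=2I(U;X).\tag{6}$$

*Step 4: rescaling.* Let $T_1=K_1\,\mathrm{diag}(K_1)^{-1}$. The diagonal entries of $K$ and $K_1$ lie in $[\kappa^{-1/2},\kappa^{1/2}]$. If $v$ is column $i$ of $K_1-K$, then $|v_i|\le\sqrt\kappa\,\|v\|_\Sigma$, because $\Sigma_{ii}\le\kappa$. Each column of $K$ has $\Sigma$-norm at most 1. So column $i$ of $T_1-T$ has $\Sigma$-norm at most $(\kappa^{1/2}+\kappa^{3/2})\|v\|_\Sigma$, which gives
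$$\|T_1-T\|_\Sigma^2\le4\kappa^3\|K_1-K\|_\Sigma^2.\tag{7}$$

*Step 5: sampling.* The observational samples are independent of $\pi$. By Bartlett's decomposition, the sample Cholesky factor is $K_1Z/\sqrt n$. Here $Z$ is lower triangular with independent entries, $Z_{bb}^2\sim\chi^2_{n-b+1}$, and $Z_{ab}\sim\mathcal N(0,1)$ for $a>b$. Thus
$$\hat T-T_1=K_1\big(Z\,\mathrm{diag}(Z)^{-1}-\mathrm{Id}\big)\,\mathrm{diag}(K_1)^{-1},$$
and
$$\mathbb E\|\hat T-T_1\|_\Sigma^2\le\kappa\sum_{a>b}\frac1{n-b-1}\le\frac{\kappa d^2}n.\tag{8}$$

Outside $\mathcal E$ we use $\|K_1-K\|_\Sigma^2\le4d$, which holds for every order. Combining this with (4)–(8) proves the main bound.

Finally, $2I(U;X)=\log\det(\mathrm{Id}+G)$, where $G=\Sigma_0^{-1/2}(\Sigma-\Sigma_0)\Sigma_0^{-1/2}$. The matrix $G$ is positive semidefinite, with rank at most $r$ and trace at most $\kappa^2d$. Concavity of the logarithm gives the last claim. ∎

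### Proof of Theorem 7

As before, generate samples for every $j$ before drawing the targets. The candidates for $p_j$ are those conditionals $g=p(x_j\mid x_A)$, with $A\subseteq V\setminus\{j\}$, that take values in $[\gamma,1-\gamma]$. There are at most $2^d$ of them, and $p_j$ is one. Each defines an interventional law with density $p/(2g)$. Let $\hat p_j$ be a candidate of maximum likelihood.

The squared Hellinger distance between the law defined by $g$ and $P^j$ is
$$h_g^2=\tfrac12\mathbb E\big(g^{-1/2}-p_j^{-1/2}\big)^2\ge\tfrac18\mathbb E(g-p_j)^2.$$
By Markov's inequality applied to the square root of the likelihood ratio, $g$ is at least as likely as $p_j$ with probability at most $(1-h_g^2/2)^m$. Put $\tau^2=16(d+\log(dm))/m$. A union bound shows that, with probability at least $1-1/m$, we have $\|\hat p_j-p_j\|_{L^2(P)}\le\tau$ for all $j$.

Let $H$ contain $i\to j$ when $i\ne j$ and $\mathrm{Inf}_i(\hat p_j)>\tau^2$. The map $\sqrt{\mathrm{Inf}_i}$ is a seminorm dominated by the $L^2(P)$ norm. On the event above, therefore, $H\subseteq\mathcal G$, and every omitted edge has $\mathrm{Inf}_i(p_j)\le4\tau^2$. Apply reversed COUNTSORT to $H$. By Lemma 1, the expectation over the targets satisfies
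$$\mathbb E\sum_j\sum_{i\in M_j}\mathrm{Inf}_i(p_j)\le d(\eta\lambda+4d\tau^2).$$

Let $f_j=p_j(1\mid x_{\mathrm{Pa}_j})$. Then $\mathrm{Inf}_i(f_j)$ equals $\mathrm{Inf}_i(p_j)$ for $i\in\mathrm{Pa}_j$ and is zero otherwise. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence and applying (2) gives
$$I\big(X_j;X_{M_j}\mid X_{\mathrm{Pa}_j\setminus M_j}\big)\le\frac{\mathbb E\,\mathrm{Var}(f_j\mid X_{\mathrm{Pa}_j\setminus M_j})}{\gamma(1-\gamma)}\le\frac{\kappa}{\gamma(1-\gamma)}\sum_{i\in M_j}\mathrm{Inf}_i(p_j).$$
The overlap is at most $1/(4\gamma(1-\gamma))$. Theorem 1 now yields
$$\mathcal R\le\frac{3\kappa\,(\eta\lambda+4d\tau^2)}{\gamma^2(1-\gamma)^2}+\frac1m.\qquad\blacksquare$$
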